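\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\off}{^{-\mathrm{diag}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf The Maximal Sensitivity and Bias of Graphical Lasso Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The influence function of the graphical lasso (Glasso) vanishes on the zeros of the estimate, and it is bounded whenever that of the covariance plug-in is. We determine how far this picture extends to a positive amount of contamination in dimension $p$, when the penalty $\lambda$ is small and $\lambda p$ is large.

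The sensitivity curve of the standard Glasso is in fact bounded. Yet at sparse, well-conditioned models, with $\lambda$ above the noise level, the worst single outlier inflates the estimate by an amount of exact order $\lambda p$. For autoregressive models we find the constant.

For regular pairwise robust plug-ins at the standard normal model, we prove a sharp threshold. The maximum bias in operator norm jumps from $O(\eps)$ to order at least $\lambda p$ when the contamination level $\eps$ crosses $\lambda/\gamma$, where $\gamma$ is the gross-error sensitivity of the correlation estimator. From just above this threshold up to a small multiple of $\lambda^{1/3}$, the Kendall, Spearman and Quadrant versions have maximum Frobenius bias of exact order $\min\{\eps p,\lambda p\sqrt{\eps p}\}$. The influence function predicts $\eps\sqrt p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

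Let $X$ be a $p$-variate normal vector with covariance matrix $\Sigma$. The zeros of the precision matrix $\Omega=\Sigma^{-1}$ mark the conditionally independent pairs of variables, which makes sparse estimates of $\Omega$ attractive. Given a symmetric input matrix $S$ and a penalty $\lambda>0$, the graphical lasso (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008; Rothman et al., 2008) returns
\begin{equation}\label{glasso}
T(S)=\argmin_{\Theta\succ0}\big\{-\log\det\Theta+\tr(S\Theta)+\lambda P(\Theta)\big\},
\qquad P(\Theta)=\sum_{j\ne k}|\Theta_{jk}|.
\end{equation}
The standard Glasso takes the sample covariance as input. Robust versions assemble $S$ from robust scales and pairwise robust correlations (\"Ollerer and Croux, 2015; Tarr et al., 2016).

Louvet et al.\ (2022) derive the influence function of \eqref{glasso} for a general plug-in and fixed $p$. They find that infinitesimal contamination creates no new edges, and that a plug-in with bounded influence gives a Glasso with bounded influence. At $N(0,I_p)$ only the diagonal moves. This suggests that a fraction $\eps$ of outliers shifts a pairwise robust Glasso by $O(\eps\sqrt p)$ in Frobenius norm.

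Less is known about positive amounts of contamination. One observation can drive the smallest eigenvalue of the standard Glasso to zero (see Nikai and Muroya, 2026). With a penalised diagonal, the largest eigenvalue never exceeds $p/\lambda$ (Banerjee et al., 2008), and positive semidefinite rank-based plug-ins give a breakdown point of 50\% (\"Ollerer and Croux, 2015). Chen et al.\ (2024) prove a local Lipschitz bound for the law of the estimator. Loh and Tan (2018) bound the entrywise error of rank-based versions under cellwise contamination, when the penalty exceeds a multiple of $\eps$. Hubert et al.\ (2026) expect pairwise methods to suffer under adversarial outliers. We know of no earlier result that gives the order of the worst-case effect of outliers on \eqref{glasso} in terms of $p$, $\lambda$ and $\eps$.

In this paper, we obtain such results, with matching upper and lower bounds. Without a penalty, adding a positive semidefinite matrix to $S$ can only decrease $S^{-1}$. With a penalty, outliers can make a few variables into hubs whose estimated precision grows linearly in $p$. Pairwise plug-ins with bounded influence delay this effect only until $\eps$ is of order $\lambda$. Our proofs use two familiar devices: comparing objective values, as in Rothman et al.\ (2008), and building a solution from the optimality conditions, as in Ravikumar et al.\ (2011).

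Section~\ref{sec:SC} treats the effect of one outlier on the standard Glasso. Section~\ref{sec:bias} treats the maximum bias of robust Glasso estimators at the standard normal model. Section~\ref{sec:concl} discusses the consequences and limits of the results. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:cor} the facts we need about rank correlations.

\section{Sensitivity Curve of the Standard Glasso}\label{sec:SC}

We first bound the sensitivity curve for an arbitrary sample (Section~\ref{sub:upper}). We then find its supremum at sparse models (Section~\ref{sub:lower}).

\subsection{Bounding the Sensitivity Curve}\label{sub:upper}

We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|A\|_1$ and $\|A\|_\infty$ for the entrywise $\ell_1$ and maximum norms. The matrix $A\off$ is $A$ with its diagonal removed. For $A\succ0$, let
\[
M(A)=\max_{x\in\{-1,1\}^p}x^\top Ax,\qquad\text{so that}\qquad \tr A\le M(A)\le p\|A\|.
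\]
Call a symmetric matrix $Z$ \emph{admissible} if it has zero diagonal and $\|Z\|_\infty\le1$. The optimality conditions say that $T\succ0$ equals $T(S)$ if and only if
\begin{equation}\label{kkt}
T^{-1}=S+\lambda Z,\quad Z\text{ admissible},\quad Z_{jk}=\sign(T_{jk})\text{ whenever }j\ne k,\ T_{jk}\ne0 .
\end{equation}
The solution is unique. It exists as soon as $S+\lambda Z\succ0$ for some admissible $Z$, and in particular when $S\succeq0$ has a positive diagonal.

Let $\mathbf X_{n-1}$ be a sample of size $n-1$ with mean $\bar x$ and no constant variable. Let $\mathbf X_z$ be the same sample with the point $z$ added. The sensitivity curve of the standard Glasso $\widehat\Omega$ is
\[
\SC_n(z)=n\big(\widehat\Omega(\mathbf X_z)-\widehat\Omega(\mathbf X_{n-1})\big).
\]
We normalise sample covariances by the sample size. That of $\mathbf X_z$ is then $S_0+yy^\top$, where $S_0$ is that of $\mathbf X_{\bar x}$ and $y=\sqrt{n-1}\,(z-\bar x)/n$.

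\begin{theorem}\label{thm:upper}
Let $S_0\succeq0$ have a positive diagonal, and let $T_0=T(S_0)$. Then
\[
\sup_{y\in\R^p}\|T(S_0+yy^\top)-T_0\|_F\le\|T_0\|\Big(2+\sqrt{\lambda M(T_0)}\Big)^2 .
\]
In particular, $\SC_n$ is a bounded function of $z$, also when $p>n$.
\end{theorem}

\begin{remark}
Louvet et al.\ (2022, Section 2.2) describe this curve as unbounded, on the basis of a plot over a finite window. Theorem~\ref{thm:upper} shows that it stays bounded further out. This does not conflict with their unbounded influence function, because the bound on $\SC_n$ carries a factor $n$.
\end{remark}

\subsection{The Most Harmful Outlier}\label{sub:lower}

For $\lambda=0$ and $S_0\succ0$, the supremum in Theorem~\ref{thm:upper} is at most $\|T_0\|$ in every dimension. The following example shows that the extra factor of order $\lambda p$ does occur.

Take $S_0=I_p$ and $y=t(1,\beta,\dots,\beta)^\top$, where $\beta>0$ solves $\beta^2+2\lambda\beta=\lambda$. Let $W$ have the diagonal of $S=I_p+yy^\top$. For distinct $j,k\ge2$, put $W_{1j}=t^2\beta-\lambda$ and $W_{jk}=W_{1j}^2/W_{11}$. The graph of $W^{-1}$ is a star, and $W_{jk}-S_{jk}=-\lambda(t^2-\lambda)/(1+t^2)$. Hence \eqref{kkt} holds for large $t$, and
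\[
T(S)_{11}\longrightarrow(p-1)\beta^2/(1+\lambda)\qquad(t\to\infty).
\]
For $p=1000$ and $\lambda=0.1$, one outlier thus moves this entry from $1$ to more than $48$.

A distant outlier in effect imposes the constraint $\Theta y=0$. Ying et al.\ (2020) observed that the $\ell_1$-penalty also behaves unexpectedly under the related Laplacian constraint, where it produces dense graphs.

The next theorem extends the example to all sparse, well-conditioned models, without an irrepresentability condition. Let $\nu_k(\Omega)$ be the largest operator norm of a $k\times k$ principal submatrix of $\Omega$. Limits are taken along sequences in which all quantities not declared fixed may vary.

\begin{theorem}\label{thm:sharp}
Let the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and let each row of $\Omega$ have at most $d$ nonzero entries. Let $1\le k\le p$, and assume $\lambda dk\to0$ and $\lambda p\to\infty$. Let $S_0\succeq0$ satisfy $\|S_0-\Sigma\|_\infty\le\eta\lambda$ for a fixed $\eta\in[0,1)$. Then $\|T(S_0)-\Omega\|_F=o(\lambda p)$, and
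\begin{align*}
\sup_y\|T(S_0+yy^\top)-\Omega\|_F&\le(1+o(1))\,\|\Omega\|\,\lambda M(\Omega),\\
\sup_y\|T(S_0+yy^\top)-\Omega\|&\ge(1-\eta-o(1))\,\nu_k(\Omega)\,\lambda M(\Omega).
\end{align*}
More precisely, fix $\theta\in(0,1-\eta)$. Let $u$ have at most $k$ nonzero entries and satisfy $u^\top\Omega u=1$, and let the sign vector $x$ attain $M(\Omega)$. Then
\begin{equation}\label{worst}
y=p\big(u+\sqrt{\theta\lambda}\,x\big)\quad\text{gives}\quad u^\top T(S_0+yy^\top)u\ge(\theta-o(1))\lambda M(\Omega).
\end{equation}
\end{theorem}

With $k=1$, \eqref{worst} says that one outlier can multiply any prescribed diagonal entry by a factor of order $\lambda p$. The two bounds have the same constant when $\eta$ can be taken arbitrarily small and $\nu_k(\Omega)/\|\Omega\|\to1$. A nearly worst outlier then combines a sparse approximate leading eigenvector with a maximising sign vector. This is a finite-sample, penalised counterpart of Lemma 2 in Louvet et al.\ (2022), which finds the most influential direction for $\lambda=0$.

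\begin{corollary}\label{cor:ar}
Fix $\rho\in[0,1)$, and let $\mathbf X_{n-1}$ be a random sample from a normal distribution with $\Sigma_{jk}=\rho^{|j-k|}$. If $\lambda\to0$, $\lambda p\to\infty$ and $\sqrt{\log(p)/n}=o(\lambda)$, then
\[
\frac{1}{n\lambda p}\sup_z\|\SC_n(z)\|_F\longrightarrow\Big(\frac{1+\rho}{1-\rho}\Big)^2\quad\text{in probability}.
\]
\end{corollary}

The running example of Louvet et al.\ (2022) is this model with $\rho=1/2$ and $p=3$. In high dimensions, its sensitivity curve has supremum $(9+o_P(1))\,n\lambda p$.

\section{Maximum Bias of Robust Glasso Estimators}\label{sec:bias}

We now ask whether a robust plug-in removes the factor $p$. Section~\ref{sub:plug} describes the plug-ins. Section~\ref{sub:thr} finds the contamination level at which the factor appears, and Section~\ref{sub:curve} gives the size of the bias beyond that level.

\subsection{Pairwise Covariance Plug-ins}\label{sub:plug}

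Throughout this section, $F=N(0,I_p)$ and $F_{\eps,H}=(1-\eps)F+\eps H$. For a scatter functional $S$ with $S(F)=I_p$, the maximum bias (see Hampel et al., 1986) is
\[
B(\eps)=\sup_H\|T(S(F_{\eps,H}))-I_p\|_F .
\]
We define $B_{\rm op}(\eps)\le B(\eps)$ in the same way with the operator norm. The bias counts as infinite if \eqref{glasso} has no solution. For the standard Glasso, $H$ ranges over distributions with finite second moments. Both functions are nondecreasing, because the contamination neighbourhoods are nested.

A pairwise plug-in is built from a scale functional $\sigma$ and a correlation functional $R$ that is symmetric in the two variables. For a distribution $G$ with margins $G_j$ and $G_{jk}$,
\[
S(G)_{jj}=\sigma(G_j)^2,\qquad S(G)_{jk}=\sigma(G_j)\sigma(G_k)R(G_{jk}).
\]
Let $\Phi$ and $\Phi_2$ be the standard normal distributions on $\R$ and $\R^2$. We call the plug-in \emph{regular} if there is a function $\psi$ on $\R^2$, odd in each argument and with $\gamma=\sup|\psi|\in(0,\infty)$, such that as $\eps\to0$:
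\begin{itemize}
\item[(R1)] $\sigma((1-\eps)\Phi+\eps H)=1+O(\eps)$, uniformly in $H$;
\item[(R2)] $|R((1-\eps)\Phi_2+\eps H)|\le(\gamma+o(1))\eps$, uniformly in $H$;
\item[(R3)] $R((1-\eps)\Phi_2+\eps H)=\eps\int\psi\,dH+o(\eps)$ for each finitely supported $H$ that is symmetric about the origin.
\end{itemize}
Here $\psi$ plays the role of the influence function of $R$ at independence, and $\gamma$ is its gross-error sensitivity.

Our main examples are the three pairwise plug-ins with bounded influence in Louvet et al.\ (2022). They combine the $Q_n$ scale (Rousseeuw and Croux, 1993) with the Fisher consistent Kendall, Spearman or Quadrant correlation. All three are regular, with $\gamma=\pi$, $\pi$ and $\pi/2$ respectively; see Croux and Dehon (2010) and Appendix~\ref{app:cor}.

\subsection{The Critical Contamination Level}\label{sub:thr}

\begin{theorem}\label{thm:threshold}
Fix a regular pairwise plug-in and $\alpha>0$. Let $\eps\to0$ and $\lambda p\to\infty$.
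\begin{itemize}
\item[(i)] If $\alpha<1$ and $\gamma\eps\le\alpha\lambda$, then eventually $T(S(F_{\eps,H}))$ is diagonal for every $H$. Moreover $B_{\rm op}(\eps)=O(\eps)$ and $B(\eps)=O(\eps\sqrt p)$.
\item[(ii)] If $\alpha>1$ and $\gamma\eps\ge\alpha\lambda$, then
\[
B_{\rm op}(\eps)\ge\Big(\frac{(\sqrt\alpha-1)^2}{4(\alpha+1)}-o(1)\Big)\lambda p .
\]
For the Kendall and Spearman plug-ins, this bound already holds with $H$ restricted to point masses.
\end{itemize}
\end{theorem}

The order of bias predicted by the influence function is therefore valid up to $\eps=\lambda/\gamma$ and no further. Just below this level the bias in operator norm tends to zero, and just above it the bias diverges. Changing the regular plug-in can move the threshold, through $\gamma$, but cannot remove it. Above the threshold, a point mass harms the Kendall and Spearman versions by an amount of order at least $\lambda p$, which is the order found for the standard Glasso in Theorem~\ref{thm:sharp}.

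\subsection{Maximum Bias Curves}\label{sub:curve}

General contamination can do much more harm than a point mass. Let
\[
b(\eps)=\sqrt{\eps p}+\min\big\{\eps p,\ \lambda p\sqrt{\eps p}\big\}.
\]

\begin{theorem}\label{thm:curve}
For every $\delta>0$ there are constants $c,C>0$, depending only on $\delta$, with the following properties. Consider the Kendall, Spearman or Quadrant plug-in, with $\eps\le c$ and $\eps p\ge C$.
\begin{itemize}
\item[(i)] If $\gamma\eps\ge(1+\delta)\lambda$, then $B(\eps)\ge c\,b(\eps)$.
\item[(ii)] If $\eps^3\le c\lambda$, then $B(\eps)\le C\,b(\eps)$. In this case the Frobenius bias under any point mass is at most $C(1+\lambda p+\eps\sqrt p)$.
\item[(iii)] If $\eps^3\ge C(\lambda+1/p)$, then $B(\eps)=\infty$.
\end{itemize}
For the standard Glasso, $c\,b(1)\le B(\eps)\le C\,b(1)$ whenever $0<\eps\le1/2$, $\lambda\le c$ and $p\ge C$.
\end{theorem}

The contamination behind (i) works in two steps. It first makes the Glasso fit an expander graph of degree $d$ on groups of variables, which raises the quantity $M$ from order $p$ to order $p\sqrt d$. It then adds a hub, which turns $M$ into an eigenvalue of order $\lambda M$, as in Theorem~\ref{thm:sharp}. Table~\ref{tab} summarises the resulting orders.

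\begin{table}[ht]
\centering
\caption{Order of the largest Frobenius bias at $N(0,I_p)$ when $\eps\to0$, $\lambda\to0$ and $\lambda\ge p^{-1/2}$. Here $\delta>0$ is fixed, $c'$ is a small constant and $C'$ a large one.}\label{tab}
\begin{tabular}{llcc}
\hline
Plug-in & Contamination level & Point mass & Arbitrary $H$\\
\hline
Classical covariance & $\eps>0$ & $\lambda p$ & $p$\\
Kendall, Spearman & $\eps\le(1-\delta)\lambda/\pi$ & $O(\eps\sqrt p)$ & $O(\eps\sqrt p)$\\
 & $(1+\delta)\lambda/\pi\le\eps\le c'\lambda^{1/3}$ & $\lambda p$ & $\eps p$\\
 & $\eps\ge C'\lambda^{1/3}$ & at least $\lambda p$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:psd}
Part (iii) arises because the sine transformations used for Fisher consistency can make $S$ indefinite. Without these transformations, Theorem~\ref{thm:threshold} and parts (i) and (ii) hold with $\gamma=2$, $3$ and $1$ respectively, and (ii) no longer needs $\eps^3\le c\lambda$. Projecting $S$ onto the positive semidefinite cone does not affect part (i). The matrices $S$ used to prove it are positive definite, as are those used in Theorem~\ref{thm:threshold}(ii) for these three plug-ins.
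\end{remark}

\begin{remark}
In the proof of (i) with $\lambda\ge\sqrt{\eps/p}$, the inflated direction has $O(1/\eps)$ nonzero entries. Some diagonal entry of the Glasso is then of order at least $\eps^2p$. Entrywise error bounds of the type proved by Loh and Tan (2018) therefore cannot hold under the present contamination model for such penalties, once $\eps^2p$ is large.
\end{remark}

\section{Conclusion}\label{sec:concl}

The penalty of the Glasso allows outliers to inflate the estimated precision by an amount proportional to the dimension. For the standard Glasso at a sparse model, one outlier suffices. For regular pairwise plug-ins at the standard normal model, a fraction just above $\lambda/\gamma$ suffices, and the influence function gives no sign of it. For standardised variables, this argues for keeping $\lambda$ above $\gamma$ times the anticipated fraction of outliers, however large the sample.

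The results of Section~\ref{sec:bias} concern functionals and casewise contamination. Their lower bounds rule out better guarantees over any class of models containing $N(0,I_p)$, but their upper bounds are proved at that model only. They do not cover the Gaussian rank or minimum covariance determinant plug-ins. The exact constant in Theorem~\ref{thm:sharp} also remains open when $\nu_k(\Omega)/\|\Omega\|$ does not tend to one.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Banerjee, O.; El Ghaoui, L. and d'Aspremont, A. (2008), ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \emph{Journal of Machine Learning Research}, 9, 485--516.
\item Chen, R.; Xu, H. and Z\"ahle, H. (2024), ``Distributional stability of sparse inverse covariance matrix estimators,'' arXiv:2407.05110.
\item Cook, N.; Goldstein, L. and Johnson, T. (2018), ``Size biased couplings and the spectral gap for random regular graphs,'' \emph{The Annals of Probability}, 46, 72--125.
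\item Croux, C. and Dehon, C. (2010), ``Influence functions of the Spearman and Kendall correlation measures,'' \emph{Statistical Methods \& Applications}, 19, 497--515.
\item Friedman, J.; Hastie, T. and Tibshirani, R. (2008), ``Sparse inverse covariance estimation with the graphical lasso,'' \emph{Biostatistics}, 9, 432--441.
\item Hampel, F. R.; Ronchetti, E. M.; Rousseeuw, P. J. and Stahel, W. A. (1986), \emph{Robust Statistics: The Approach Based on Influence Functions}, Wiley.
\item Hubert, M.; Raymaekers, J. and Rousseeuw, P. J. (2026), ``Cellwise outliers,'' arXiv:2604.14182.
\item Krivine, J.-L. (1979), ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' \emph{Advances in Mathematics}, 31, 16--30.
\item Loh, P.-L. and Tan, X. L. (2018), ``High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination,'' \emph{Electronic Journal of Statistics}, 12, 1429--1467.
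\item Louvet, G.; Raymaekers, J.; Van Bever, G. and Wilms, I. (2022), ``The influence function of graphical lasso estimators,'' arXiv:2209.07374.
\item Nikai, S. and Muroya, S. (2026), ``The $\gamma$-lasso for sparse precision matrix estimation: Existence and finite sample breakdown points,'' arXiv:2612.18593.
\item \"Ollerer, V. and Croux, C. (2015), ``Robust high-dimensional precision matrix estimation,'' in \emph{Modern Nonparametric, Robust and Multivariate Methods}, Springer, 325--350.
\item Ravikumar, P.; Wainwright, M. J.; Raskutti, G. and Yu, B. (2011), ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electronic Journal of Statistics}, 5, 935--980.
\item Rothman, A. J.; Bickel, P. J.; Levina, E. and Zhu, J. (2008), ``Sparse permutation invariant covariance estimation,'' \emph{Electronic Journal of Statistics}, 2, 494--515.
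\item Rousseeuw, P. J. and Croux, C. (1993), ``Alternatives to the median absolute deviation,'' \emph{Journal of the American Statistical Association}, 88, 1273--1283.
\item Tarr, G.; M\"uller, S. and Weber, N. C. (2016), ``Robust estimation of precision matrices under cellwise contamination,'' \emph{Computational Statistics \& Data Analysis}, 93, 404--420.
\item Tikhomirov, K. and Youssef, P. (2019), ``The spectral gap of dense random regular graphs,'' \emph{The Annals of Probability}, 47, 362--419.
\item Ying, J.; Cardoso, J. V. de M. and Palomar, D. P. (2020), ``Does the $\ell_1$-norm learn a sparse graph under Laplacian constrained graphical models?'' arXiv:2006.14925.
\item Yuan, M. and Lin, Y. (2007), ``Model selection and estimation in the Gaussian graphical model,'' \emph{Biometrika}, 94, 19--35.
\end{list}}

\appendix
\section{Proofs}\label{app:proofs}

For $A,K\succ0$, let $D(A,K)=\tr(K^{-1}A)-\log\det(K^{-1}A)-p$ be the Stein loss. If $S=V+E$ with $V\succ0$, then the objective in \eqref{glasso} equals, up to an additive constant,
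\begin{equation}\label{split}
D(\Theta,V^{-1})+\tr(E\Theta)+\lambda P(\Theta).
\end{equation}
For $K\succ0$ and $y\in\R^p$, we have $(K^{-1}+yy^\top)^{-1}=K-\ell\ell^\top$ with $\ell=Ky/\sqrt{1+y^\top Ky}$. Since $\ell\ell^\top\preceq K$,
\begin{equation}\label{ell}
\ell^\top K^{-1}\ell\le1,\qquad\|\ell\|_2^2\le\|K\|,\qquad\|\ell\|_1^2\le M(K).
\end{equation}

\begin{lemma}\label{lem:stein}
Let $A,K\succ0$ and $D=D(A,K)$. Then $A\preceq(1+D+\sqrt{2D})K$ and $\|A-K\|_F\le\|K\|(D+\sqrt{2D})$. For every symmetric $G$,
\[
|\tr(G(A-K))|\le\|K\|\big(\|G\|D+\|G\|_F\sqrt{2D}\big).
\]
\end{lemma}

\begin{proof}
Let $f(t)=t-1-\log t$. Then $|t-1|\le f(t)+\sqrt{2f(t)}$. For $t\le1$ this follows from $f(t)\ge(1-t)^2/2$, and for $t\ge1$ from $f(t)\ge(\log t)^2/2$.

Let $t_i$ and $o_i$ be the eigenvalues and orthonormal eigenvectors of $K^{-1/2}AK^{-1/2}$. Then $D=\sum_if(t_i)$, which gives the first claim. Next, $\tr(G(A-K))=\sum_i(t_i-1)g_i$ with $g_i=o_i^\top K^{1/2}GK^{1/2}o_i$. Here $|g_i|\le\|K\|\|G\|$ and $\sum_ig_i^2\le\|K\|^2\|G\|_F^2$, so the Cauchy--Schwarz inequality gives the last claim. Taking $G=A-K$ gives the second.
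\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
Write $T_0^{-1}=S_0+\lambda Z_0$ as in \eqref{kkt}. Put $T=T(S_0+yy^\top)$ and $\widetilde T=(T_0^{-1}+yy^\top)^{-1}=T_0-\ell\ell^\top$. By \eqref{split}, $T$ minimises
\[
D(\Theta,\widetilde T)+\lambda\{P(\Theta)-\tr(Z_0\Theta)\}.
\]
The term in braces is nonnegative and vanishes at $T_0$. Comparing $T$ with $\Theta=\widetilde T$ and using \eqref{ell} and $S_0\succeq0$, we get
\[
D(T,\widetilde T)\le\lambda\|\ell\|_1^2+\lambda\ell^\top Z_0\ell
=\lambda\|\ell\|_1^2+\ell^\top(T_0^{-1}-S_0)\ell\le m+1,
\]
where $m=\lambda M(T_0)$. Since $\|\widetilde T\|\le\|T_0\|$, Lemma~\ref{lem:stein} and \eqref{ell} give
\[
\|T-T_0\|_F\le\|T_0\|\big(m+2+\sqrt{2m+2}\big)\le\|T_0\|(2+\sqrt m)^2 .
\]
This proves the theorem. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}:}
Write $M=M(\Omega)$ and $m=\lambda M$, so that $m\asymp\lambda p\to\infty$. Let $E=S_0-\Sigma$, and let $\mathcal A$ be the support of $\Omega$, which contains the diagonal. For given $y$, put
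\[
T=T(S_0+yy^\top),\qquad\widetilde\Omega=(\Sigma+yy^\top)^{-1}=\Omega-\ell\ell^\top,\qquad D=D(T,\widetilde\Omega).
\]
By \eqref{split}, $T$ minimises $D(\Theta,\widetilde\Omega)+g(\Theta)$, where
\[
g(\Theta)=\tr(E(\Theta-\Omega))+\lambda\{P(\Theta)-P(\Omega)\}.
\]
Treating the entries inside and outside $\mathcal A$ separately gives
\begin{equation}\label{gbounds}
(1-\eta)\lambda\|\Theta-\Omega\|_1-2\lambda\|(\Theta-\Omega)_{\mathcal A}\|_1\le g(\Theta)\le2\lambda\|\Theta-\Omega\|_1 .
\end{equation}

\emph{Upper bound.} The sign matrix $G$ of $(T-\Omega)_{\mathcal A}$ satisfies $\|G\|\le d$ and $\|G\|_F\le\sqrt{dp}$. By Lemma~\ref{lem:stein}, \eqref{ell} and $\lambda d\to0$,
\begin{equation}\label{active}
\lambda\|(T-\Omega)_{\mathcal A}\|_1\le\|\Omega\|\Big(\lambda d\,(D+1)+\sqrt{\lambda d}\,\sqrt{2\lambda pD}\Big)=o(D+m),
\end{equation}
uniformly in $y$. Since $-E\preceq\Sigma$, comparison with $\widetilde\Omega$ yields
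\[
D+g(T)\le g(\widetilde\Omega)\le-\ell^\top E\ell+\lambda\|\ell\|_1^2\le1+m .
\]
With \eqref{gbounds} and \eqref{active}, this gives $D\le(1+o(1))m$. Hence
\[
\|T-\Omega\|_F\le\|\Omega\|(1+D+\sqrt{2D})\le(1+o(1))\|\Omega\|m .
\]
For $y=0$ we have $g(\widetilde\Omega)=0$. The same argument then gives $D=o(m)$, so $\|T(S_0)-\Omega\|_F=o(m)$.

\emph{A competitor with a hub.} Now let $w=u+\sqrt{\theta\lambda}\,x$ and $y=pw$. The vector $v=\Omega u$ has at most $dk$ nonzero entries and satisfies $v^\top\Sigma v=1$. Thus $\lambda\|v\|_1^2\le\lambda dk\|\Omega\|\to0$, and so
\[
v^\top w=1+o(1),\qquad w^\top\Omega w=\theta m+O(1).
\]
Put $s=\ell^\top w/v^\top w$ and $a=\ell-sv$. Then $a^\top y=0$. Also $s^2\le(\theta+o(1))m$, because $(\ell^\top w)^2\le w^\top\Omega w$.

Consider $\Theta=\widetilde\Omega+aa^\top$. By \eqref{ell},
\[
D(\Theta,\widetilde\Omega)\le a^\top\widetilde\Omega^{-1}a=a^\top\Sigma a\le(1+|s|)^2\le\theta m+o(m).
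\]
Moreover $\Theta-\Omega=s^2vv^\top-s(\ell v^\top+v\ell^\top)$, so
\[
g(\Theta)\le2\lambda\big(s^2\|v\|_1^2+2|s|\sqrt M\,\|v\|_1\big)=o(m).
\]
The optimality of $T$, together with \eqref{gbounds} and \eqref{active}, now gives
\begin{equation}\label{budget}
D+(1-\eta)\lambda\|T-\Omega\|_1\le\theta m+o(m).
\end{equation}

\emph{Lower bound.} Let $t=u^\top Tu$. By Lemma~\ref{lem:stein}, $T\preceq\tau\widetilde\Omega$ with $\tau=D+o(m)=O(m)$. Since $u^\top\widetilde\Omega u\le1$ and $y^\top\widetilde\Omega y\le1$, we obtain $t\le D+o(m)$ and $w^\top Tw\le\tau/p^2=o(m)$. As $\sqrt{\theta\lambda}\,x=w-u$, it follows that $\theta\lambda\,x^\top Tx\le t+o(m)$. Therefore
\[
\lambda\|T-\Omega\|_1\ge\lambda x^\top(\Omega-T)x\ge m-t/\theta-o(m).
\]
Substituting this bound and $D\ge t-o(m)$ into \eqref{budget} gives
\[
\Big(\frac{1-\eta}{\theta}-1\Big)(\theta m-t)\le o(m).
\]
The first factor is a positive constant, which proves \eqref{worst}. Finally, choose $u$ with $\|u\|_2^2=1/\nu_k(\Omega)$. Then $\|T-\Omega\|\ge\nu_k(\Omega)(t-1)$, and $\theta$ can be taken arbitrarily close to $1-\eta$. \qed

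\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:ar}:}
Let $L=(1+\rho)/(1-\rho)$. The matrix $(1-\rho^2)\Omega$ is tridiagonal. Its off-diagonal entries are $-\rho$, and its diagonal entries are $1+\rho^2$, except for a $1$ at each end. Absolute row sums give $\|\Omega\|\le L$ and $\|\Sigma\|\le L$. Vectors with alternating signs give $M(\Omega)/p\to L$, and $\nu_k(\Omega)\to L$ for $k=\lfloor\lambda^{-1/2}\rfloor$.

By Bernstein's inequality and a union bound, both $S_0$ and the sample covariance of $\mathbf X_{n-1}$ lie within $O_P(\sqrt{\log(p)/n})=o_P(\lambda)$ of $\Sigma$ in maximum norm. With probability tending to one, Theorem~\ref{thm:sharp} thus applies to both, with $d=3$ and any fixed $\eta\in(0,1)$. It gives $\|\widehat\Omega(\mathbf X_{n-1})-\Omega\|_F=o_P(\lambda p)$ and $\sup_z\|\widehat\Omega(\mathbf X_z)-\Omega\|_F=(L^2+o_P(1))\lambda p$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:threshold}:}
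(i) By (R1) and (R2), eventually all off-diagonal entries of $S=S(F_{\eps,H})$ are smaller than $\lambda$ in absolute value, for every $H$. By \eqref{kkt}, $T(S)$ is then diagonal, with entries $1/S_{jj}=1+O(\eps)$.

(ii) \emph{The contamination.} Fix $s\in(0,\alpha)$ and $\theta\in(0,\alpha^{-1/2})$ with $\theta s>1$. Call the first $h=\lceil1/((\alpha+1)\lambda)\rceil$ variables hubs, and the other $q=p-h$ variables leaves. Note that $h\to\infty$ and $q/p\to1$.

We choose $H$ so that $S$ is invariant under permutations within each class, and so that its hub--hub, hub--leaf and leaf--leaf off-diagonal entries eventually satisfy
\begin{equation}\label{blocks}
|S_{\rm hh}|\le(\alpha+o(1))\lambda,\qquad|S_{\rm hl}|\ge(\theta s-o(1))\lambda,\qquad|S_{\rm ll}|\le\lambda .
\end{equation}
For a general regular plug-in, monotonicity lets us assume $\gamma\eps=\alpha\lambda$. Fix $a,a'$ with $\alpha|\psi(a,a')|\ge s\gamma$. Let $\xi,\xi_1,\dots,\xi_q$ be independent signs with $\E\xi=0$ and $\E\xi_j=\theta$, and let $H$ be the law of $\xi\,(a,\dots,a,\xi_1a',\dots,\xi_qa')$. Its three bivariate margins are fixed, and the integrals of $\psi$ against them are $\psi(a,a)$, $\theta\psi(a,a')$ and $\theta^2\psi(a',a')$. So (R1) and (R3) give \eqref{blocks}.

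For Kendall and Spearman, we can instead keep $\eps$ and take the point mass at $(a,\dots,a,a',\dots,a')$. With $J=2\Phi-1$, choose $a$ and $a'$ such that $\pi\eps J(a)^2=s\lambda$ and $J(a')=\theta J(a)$. Then \eqref{blocks} follows from \eqref{point} below.

\emph{The bound.} If $T=T(S)$ does not exist, there is nothing to prove. Otherwise $W=T^{-1}$ has the symmetries of $S$, by uniqueness. Let $u_1$ and $u_2$ be the normalised indicator vectors of the hubs and the leaves. Their span is invariant under $W$, which acts on it as the $2\times2$ matrix $\widetilde W=(u_i^\top Wu_j)$. By \eqref{kkt} and \eqref{blocks},
\[
0<\widetilde W_{11}\le2+o(1),\qquad
\widetilde W_{12}^2=hq\,W_{\rm hl}^2\ge(1-o(1))\frac{(\theta s-1)^2}{\alpha+1}\lambda p\to\infty .
\]
Positive definiteness gives $\widetilde W_{22}>\widetilde W_{12}^2/\widetilde W_{11}\to\infty$. Since $\widetilde W_{22}=S_{pp}+(q-1)W_{\rm ll}$, eventually $W_{\rm ll}>0\ge S_{\rm ll}-\lambda$. By \eqref{kkt}, the leaf--leaf entries of $T$ are therefore nonnegative. Hence $u_2^\top Tu_2\ge T_{pp}\ge1/W_{pp}=1-o(1)$. Inverting $\widetilde W$ gives
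\[
u_1^\top Tu_1=\frac{\widetilde W_{22}}{\widetilde W_{11}}\,u_2^\top Tu_2
\ge(1-o(1))\frac{\widetilde W_{12}^2}{\widetilde W_{11}^2}
\ge(1-o(1))\frac{(\theta s-1)^2}{4(\alpha+1)}\lambda p .
\]
The claim follows, since $\theta s$ can be taken arbitrarily close to $\sqrt\alpha$.

For Remark~\ref{rem:psd}, use the point mass for Kendall and Spearman, and $a=a'=1$ for the Quadrant correlation. Then $(S_{\rm hh},S_{\rm hl},S_{\rm ll})/\lambda\to s'(1,\theta,\theta^2)$ for some $s'>0$. The matrix $(u_i^\top Su_j)$ has a positive diagonal and determinant $(1+o(1))s'\theta^2\lambda q$. The other eigenvalues of $S$ tend to one, so $S\succ0$. \qed

\medskip
Theorem~\ref{thm:curve} rests on two deterministic lemmas. Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\begin{lemma}\label{lem:up}
Let $S=\Lambda+A+E$, where $\Lambda\succeq I_p/2$ is diagonal, $A\succeq0$ and $E/\lambda$ is admissible. Let $r=\min\{\tr A,\rank A\}$. Then $T(S)$ exists and
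\[
\|T(S)-\Lambda^{-1}\|_F\lesssim1+\sqrt r+\min\{\tr A,\ \lambda p\sqrt r\}.
\]
\end{lemma}

\begin{proof}
The solution exists because $V=S-E=\Lambda+A\succ0$. Let $a_i\ge0$ be the eigenvalues of $\Lambda^{-1/2}A\Lambda^{-1/2}$. Then
\[
\|V^{-1}-\Lambda^{-1}\|_F^2\le4\sum_i\Big(\frac{a_i}{1+a_i}\Big)^2\le8r,
\qquad D(\Lambda^{-1},V^{-1})\le\sum_ia_i\le2\tr A .
\]
In particular $P(V^{-1})\le p\sqrt{8r}$. In \eqref{split}, we have $0\le\tr(E\Theta)+\lambda P(\Theta)\le2\lambda P(\Theta)$. Comparing $T(S)$ with $\Lambda^{-1}$ and with $V^{-1}$ gives
\[
D(T(S),V^{-1})\le\min\{2\tr A,\ 2\lambda p\sqrt{8r}\}.
\]
Now apply Lemma~\ref{lem:stein}, using $\|V^{-1}\|\le2$ and $\sqrt{2D}\le1+D$.
\end{proof}

Let $\mathcal C_p$ be the set of matrices $(\E\zeta\zeta^\top)\off$, where $\zeta$ is a random vector in $\{-1,1\}^p$. This set is compact and convex. It has three further standard properties.
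\begin{itemize}
\item[(C1)] It contains $(\E YY^\top)\off$ for every random $Y\in[-1,1]^p$, and in particular it contains $0$. To see this, take conditionally independent signs with means $Y_j$.
\item[(C2)] It is closed under entrywise products. To see this, multiply independent sign vectors.
\item[(C3)] It contains every symmetric $N$ with zero diagonal and $\|N\|\le1/2$.
\end{itemize}
For (C3) we use an idea of Krivine (1979). The operator norm is submultiplicative under entrywise products, so the entrywise sine satisfies $\|\sin(\pi N/2)\|\le\sinh(\pi/4)<1$. By the arcsine formula, the signs of a centred normal vector with covariance $I_p+\sin(\pi N/2)$ have correlations $N_{jk}$.

We also use the following fact. There is an absolute constant $C_0\ge1$ such that, for every large even $m$ and every $3\le d\le m/4$, some simple $d$-regular graph on $m$ vertices has an adjacency matrix $G$ with
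\begin{equation}\label{expander}
\|G_0\|\le C_0\sqrt d,\qquad G_0=G-(d/m)\one\one^\top .
\end{equation}
Indeed, a uniformly random $d$-regular graph satisfies \eqref{expander} with high probability. This is due to Cook et al.\ (2018) for $d\le m^{2/3}$, and to Tikhomirov and Youssef (2019) for $m^{2/3}\le d\le m/2$.

\begin{lemma}\label{lem:low}
There is an absolute constant $C_1$ such that, if $C_1\lambda\le\eps\le1$ and $\eps p\ge C_1$, then some $R\in I_p+\frac\eps2\mathcal C_p$ satisfies $\|T(R)-I_p\|_F\gtrsim b(\eps)$.
\end{lemma}

\begin{proof}
Let $g=\lceil8/\eps\rceil$ and $\bar\lambda=g\lambda$. Let $m$ be the largest even integer with $(m+1)g\le p$. Then $m\asymp\eps p$ and $\lambda p/2\le\bar\lambda m\le\lambda p$. By enlarging $C_1$, we may take $m$ as large and $\bar\lambda$ as small as we wish.

\emph{Step 1: reduction to groups.} Form disjoint groups $0,1,\dots,m$ of $g$ variables each. For a symmetric matrix $\Gamma$ indexed by the groups, define a $p\times p$ matrix $[\Gamma]$ as follows. Its $(j,k)$ entry is $\Gamma_{ab}$ if $j\ne k$ lie in groups $a$ and $b$, and all its other entries are zero.

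Let $\widetilde W\succ0$ be indexed by the groups, with diagonal entries in $[1.9,2.1]$, and let $\widetilde T=\widetilde W^{-1}$. Put
\[
w_{aa}=\frac{\widetilde W_{aa}-1}{g-1},\qquad w_{ab}=\frac{\widetilde W_{ab}}g\quad(a\ne b),\qquad W=I_p+[w].
\]
On the span of the normalised group indicators, $W$ acts as $\widetilde W$. On vectors supported in group $a$ with zero sum, it acts as $1-w_{aa}>0$. On the ungrouped variables it is the identity. Hence $W\succ0$, and every eigenvalue of $\widetilde T$ is an eigenvalue of $W^{-1}$. The entries of $W^{-1}$ between distinct groups equal $\widetilde T_{ab}/g$, and its off-diagonal entries within a group are all equal.

Let $z_{aa}$ be the sign of the latter entries. For $a\ne b$, choose $z_{ab}=z_{ba}\in[-1,1]$, equal to $\sign(\widetilde T_{ab})$ whenever $\widetilde T_{ab}\ne0$. By \eqref{kkt},
\[
T(R)=W^{-1}\quad\text{for}\quad R=I_p+[\Gamma]/g,\qquad\Gamma=gw-\bar\lambda z .
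\]
Note that $\Gamma_{aa}\in[1/2,2]$. Since $4/g\le\eps/2$, the matrix $R$ has the required form as soon as $[\Gamma]\in4\mathcal C_p$.

\emph{Step 2: the case $\lambda p<16$.} Take $\widetilde W=2I_{m+1}$ and $z_{ab}=0$ for $a\ne b$. Then $\Gamma$ is diagonal, so $[\Gamma]\in2\mathcal C_p$ by (C1). The matrix $T(R)$ has $m+1$ eigenvalues equal to $1/2$. Hence $\|T(R)-I_p\|_F\gtrsim\sqrt{\eps p}\gtrsim b(\eps)$.

\emph{Step 3: the case $\lambda p\ge16$.} Now $\bar\lambda m\ge8$. Put
\[
\kappa=\frac1{160C_0},\qquad d=\big\lfloor\min\{m/4,\ \kappa^2/\bar\lambda^2\}\big\rfloor,\qquad\beta=\kappa\sqrt{\bar\lambda},\qquad K=\frac12I_m+\frac\kappa{\sqrt d}\,G,
\]
with $G$ as in \eqref{expander}. Then $K\one=k_1\one$ with $k_1=\frac12+\kappa\sqrt d$. The other eigenvalues of $K$ lie within $\kappa C_0$ of $1/2$. So $K\succ0$ and
\[
K^{-1}=2I_m-\frac\chi m\one\one^\top+N_0,\qquad\chi=2-\frac1{k_1}\in(0,2),\qquad\|N_0\|\le8\kappa C_0=\frac1{20}.
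\]
Take
\[
\widetilde W=\begin{pmatrix}2&2\beta\one^\top\\2\beta\one&K^{-1}+2\beta^2\one\one^\top\end{pmatrix},
\qquad\text{so that}\qquad
\widetilde T=\begin{pmatrix}\frac12+\beta^2mk_1&-\beta k_1\one^\top\\-\beta k_1\one&K\end{pmatrix}.
\]
The diagonal of $\widetilde W$ lies in $[1.9,2.1]$. For distinct $a,b\ge1$ we may choose $z_{0a}=-1$ and $z_{ab}=2G_{ab}-1$. Moreover
\[
\|T(R)\|\ge\widetilde T_{00}\ge\kappa^3\bar\lambda m\sqrt d\gtrsim\min\{\lambda p\sqrt{\eps p},\ \eps p\}\ge b(\eps)/2 .
\]
As $b(\eps)\ge\sqrt{C_1}$, this gives $\|T(R)-I_p\|_F\gtrsim b(\eps)$ for large $C_1$.

\emph{Step 4: $[\Gamma]\in4\mathcal C_p$ in Step 3.} For distinct $a,b\ge1$ we have $\Gamma_{0a}=2\beta+\bar\lambda$ and $\Gamma_{ab}=\omega+N_{ab}$, where
\[
\omega=2\beta^2+\bar\lambda\Big(1-\frac{2d}m\Big)-\frac\chi m\in\Big[\frac{\bar\lambda}4,\,2\bar\lambda\Big],
\qquad N=(N_0-2\bar\lambda G_0)\off .
\]
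Since $\bar\lambda\sqrt d\le\kappa$, we have $\|N\|\le20\kappa C_0=1/8$. Extend $N$ by a zero row and column for group $0$.

Let $y_0=(2\beta+\bar\lambda)/\sqrt\omega$ and $y_a=\sqrt\omega$ for $a\ge1$. Then $y_0\le4\kappa+2\sqrt{\bar\lambda}$, so $\|y\|_\infty\le1/2$. Therefore
\[
\Gamma=yy^\top+\tfrac14(I_{m+1}+4N)+2\Delta,
\]
where $\Delta$ is diagonal with entries $(\Gamma_{aa}-y_a^2-\frac14)/2\in[0,1]$. Each of $yy^\top$, $I_{m+1}+4N$ and $\Delta$ has the form $\E YY^\top$ with $Y\in[-1,1]^{m+1}$; for the second matrix this is (C3). Repeat the coordinate $Y_a$ over group $a$, put zeros on the ungrouped variables, and apply (C1). This gives $[\Gamma]\in(1+\frac14+2)\mathcal C_p\subset4\mathcal C_p$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:curve}:}
We use Lemma~\ref{lem:cor} from Appendix~\ref{app:cor}. We also use the scaling rule $T_\lambda(sR)=s^{-1}T_{\lambda/s}(R)$, where the subscript shows the penalty.

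(i) Suppose first that $\eps\le2C_1\lambda$. If $c$ is small and $C$ is large, then $\lambda$ is small and $\lambda p$ is large. Theorem~\ref{thm:threshold}(ii) with $\alpha=1+\delta$ then bounds $B(\eps)$ below by a multiple of $\lambda p$ that depends only on $\delta$. Moreover $\lambda p\gtrsim\eps p\ge b(\eps)/2$.

Suppose next that $\eps>2C_1\lambda$. Let $\sigma_\eps$ be as in Lemma~\ref{lem:cor}(c); we may assume $\sigma_\eps^2\in[1/2,2]$. Take $R$ from Lemma~\ref{lem:low} for the penalty $\lambda/\sigma_\eps^2$. Both $\sigma_\eps^2R$ and $\sigma_\eps^2I_p$ are positive definite values of $S(F_{\eps,H})$. Hence
\[
2B(\eps)\ge\|T(\sigma_\eps^2R)-T(\sigma_\eps^2I_p)\|_F\gtrsim b(\eps).
\]

(ii) For small $c$, the decomposition in Lemma~\ref{lem:cor}(b) meets the conditions of Lemma~\ref{lem:up}. It has $r\le\tr A\lesssim\eps p$ and $\|\Lambda^{-1}-I_p\|_F\lesssim\eps\sqrt p$, which gives $B(\eps)\lesssim b(\eps)$. For a point mass $r\le2$, which gives the second bound.

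(iii) Split $p'=4\lfloor p/4\rfloor$ variables into four equal groups. Let $\zeta$ equal $1$ on two randomly chosen groups and $-1$ on all other variables. Then $\E\zeta_j\zeta_k$ is $1$ within groups and $-1/3$ between groups. Take the corresponding $S=\sigma_\eps^2(I_p+\phi(eN))$ from Lemma~\ref{lem:cor}(c), and let $v$ be the indicator vector of the $p'$ variables. Then
\[
v^\top Sv+\lambda P(vv^\top)\le\sigma_\eps^2\Big(p'+\frac{p'^2}4\{\phi(e)-3\phi(e/3)\}\Big)+\lambda p'^2 .
\]
The identity $3\sin t-\sin3t=4\sin^3t$ gives $3\phi(e/3)-\phi(e)\gtrsim\eps^3$. The right-hand side is therefore negative for large $C$. The objective in \eqref{glasso} then tends to $-\infty$ along $\Theta=I_p+tvv^\top$.

For the standard Glasso, the possible inputs are exactly the matrices $S=(1-\eps)I_p+A$ with $A\succeq0$. Lemma~\ref{lem:up} with $r\le p$ gives $B(\eps)\lesssim\sqrt p+\lambda p^{3/2}$. By \eqref{kkt}, $\tr(ST(S))\le p$, so $\tr T(S)\le2p$ and $B(\eps)\lesssim p$. Together these give $B(\eps)\lesssim b(1)$.

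Conversely, every $R\in I_p+\frac12\mathcal C_p$ satisfies $2R\succeq I_p$, so $2R$ is a possible input. Lemma~\ref{lem:low} at level $1$ and penalty $\lambda/2$ gives $2B(\eps)\ge\|T(2R)-T(2I_p)\|_F\gtrsim b(1)$. \qed

\section{Robust Correlation Functionals}\label{app:cor}

Let $X$ and $X'$ be independent with the same distribution. Each of the three correlations has the form $\phi(\E U_jU_k)$, with
\[
\begin{array}{lll}
\text{Kendall:}&U_j=\sign(X_j-X_j'),&\phi(r)=\sin(\pi r/2),\\[2pt]
\text{Spearman:}&U_j=\sqrt3\,\E[\sign(X_j-X_j')\mid X_j],&\phi(r)=2\sin(\pi r/6),\\[2pt]
\text{Quadrant:}&U_j=\sign(X_j-\operatorname{median}X_j),&\phi(r)=\sin(\pi r/2).
\end{array}
\]
We set $\sign(0)=0$, so ties in Spearman's correlation receive mid-ranks. The $Q_n$ functional is the first quartile of $|X_j-X_j'|$, scaled to equal one at $\Phi$. The untransformed versions in Remark~\ref{rem:psd} have $\phi(r)=r$. The lemma below covers them too, with $E=0$ in part (b). The function $\phi$ acts on matrices entrywise.

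\begin{lemma}\label{lem:cor}
The following hold for each of the three plug-ins, for all $\eps$ below an absolute constant.
\begin{itemize}
\item[(a)] The plug-in is regular.
\item[(b)] For every $H$, we can write $S(F_{\eps,H})=\Lambda+A+E$. Here $\Lambda$ is diagonal with entries $1+O(\eps)$, $A\succeq0$ has diagonal entries $O(\eps)$, and $E$ has zero diagonal and $\|E\|_\infty=O(\eps^3)$. If $H$ is a point mass, we can take $\rank A\le2$.
\item[(c)] There are $\sigma_\eps=1+O(\eps)$ and $e\in[\eps/2,3\eps]$ such that, for every $N\in\mathcal C_p$, both $\sigma_\eps^2(I_p+\phi(eN))$ and $\sigma_\eps^2(I_p+\frac\eps2N)$ are of the form $S(F_{\eps,H})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J=2\Phi-1$, and let $Y$ and $Y'$ be independent with law $H$. For $j\ne k$, Kendall's correlation at $F_{\eps,H}$ has
\begin{equation}\label{ken}
\E U_jU_k=2\eps(1-\eps)\E[J(Y_j)J(Y_k)]+\eps^2\E[\sign(Y_j-Y_j')\sign(Y_k-Y_k')].
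\end{equation}
For the other two, $U_j=u_j(X_j)$ for a function $u_j$ bounded by $\sqrt3$. With $\mu_j=\int u_j\,d\Phi$,
\begin{equation}\label{spe}
\E U_jU_k=(1-\eps)\mu_j\mu_k+\eps\,\E[u_j(Y_j)u_k(Y_k)].
\end{equation}
For Spearman, $u_j=\sqrt3J+O(\eps)$ uniformly, so $\mu_j=O(\eps)$. For the Quadrant correlation, the definition of the median gives $|\mu_j|\le\eps/(1-\eps)$.

If $H$ is the point mass at $z$, then Spearman's correlation has $u_j(z_j)=\sqrt3(1-\eps)J(z_j)$ and $\mu_j=-\sqrt3\,\eps J(z_j)$. Hence
\begin{equation}\label{point}
\E U_jU_k=2\eps(1-\eps)J(z_j)J(z_k)\quad\text{and}\quad\E U_jU_k=3\eps(1-\eps)J(z_j)J(z_k)
\end{equation}
for Kendall and Spearman respectively.

(a) Contamination changes the distribution function of $|X_j-X_j'|$ by at most $2\eps$. The uncontaminated density is continuous and positive at the first quartile, which gives (R1). Conditions (R2) and (R3) follow from \eqref{ken} and \eqref{spe}, because the medians vanish for symmetric $H$. The function $\psi(a,a')/\phi'(0)$ equals $2J(a)J(a')$, $3J(a)J(a')$ and $\sign(aa')$ respectively.

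(b) Read for all $j$ and $k$, the right-hand sides of \eqref{ken} and \eqref{spe} define a matrix $A_0\succeq0$ with entries $O(\eps)$. It has rank at most two when $H$ is a point mass. Let $L$ be the diagonal matrix of scales, and put $A=\phi'(0)LA_0L$ and $\Lambda=L^2-\diag(A)$. The remainder $E$ has zero diagonal, and $\phi(r)=\phi'(0)r+O(|r|^3)$ bounds its entries.

(c) Let $N=(\E\zeta\zeta^\top)\off$, and let $H$ be the law of $\zeta$ multiplied by an independent fair sign. The univariate margins of $F_{\eps,H}$ are symmetric and do not depend on $N$, so they have a common scale $\sigma_\eps$. By \eqref{ken} and \eqref{spe}, $\E U_jU_k=eN_{jk}$, where $e$ equals
\[
2\eps(1-\eps)J(1)^2+\eps^2/2,\qquad3\eps\{(1-\eps)J(1)+\eps/2\}^2,\qquad\eps
\]
respectively. As $1/2<J(1)<1$, we have $e\in[\eps/2,3\eps]$. This gives the first matrix.

The inverse $\phi^{-1}$ is a power series with nonnegative coefficients and no constant term. It satisfies $\phi^{-1}(1)=1$, so $\phi^{-1}(\eps/2)\le\eps/2\le e$. Therefore $N'=\phi^{-1}(\eps N/2)/e$ is a convex combination of $0$ and the entrywise powers of $N$. By (C2), $N'\in\mathcal C_p$, and applying the first claim to $N'$ gives the second matrix.
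\end{proof}

\end{document}
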